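# A SQUARE-ROOT LAW FOR THE LATENT DIMENSION OF GENERATORS WITH BOUNDED DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimality guarantees for generative adversarial networks (GANs) often assume that the generated distribution has a bounded continuous density. A density requires the latent dimension $d$ to be at least the data dimension $D$. We determine how much more is needed for the density to be bounded. If $d<2(d-D)^2$, a wide two-layer generator with analytic activation has a bounded continuous density for almost all hidden weights. If $d\ge 2(d-D)^2$, then with probability bounded away from zero as the width grows, boundedness fails on a whole ball of weights around the random initialization. Thus about $\sqrt{D/2}$ extra latent dimensions are necessary and sufficient, whereas the classical Fourier method needs $D+1$. The same threshold governs generic smooth maps and the local times of smooth Gaussian fields. The main step is a sharp bound on the codimension of the Taylor polynomials that can produce an unbounded density.

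## 1 INTRODUCTION

A GAN represents a distribution on $\mathbb R^D$ as the law $\mathbb P_\theta$ of $g_\theta(Z)$, where $g_\theta$ is a neural network and $Z$ is a latent variable in $\mathbb R^d$. Training never evaluates the density of $\mathbb P_\theta$, but analyses of training make assumptions about it. Anonymous (n.d.) bounds the total variation error at stationary points of a wide two-layer generator. That paper notes that a density requires $d\ge D$, and its Condition 4.4 then asks, among other things, that the density be continuous and bounded above.

Smoothness of the network does not give this, because mass accumulates at the images of its critical points. We ask: *for which pairs $(d,D)$ does almost every wide generator have a bounded density?*

Write $k=d-D$. For $D=1$, Morse theory gives the answer $k\ge2$. One might expect a fixed surplus to suffice in all dimensions, but the exact condition is

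$$d<2k^2,\qquad\text{equivalently}\qquad k>\frac{1+\sqrt{1+8D}}4. \tag{1.1}$$

| Data dimension $D$ | 1–5 | 6–14 | 15–27 | 784 | 3072 |
|---|---|---|---|---|---|
| Least $d$ satisfying (1.1) | $D+2$ | $D+3$ | $D+4$ | 805 | 3112 |

Necessity comes from one explicit singularity. Sufficiency is harder, since all singularities that occur generically must be controlled, and no classification of them is available in high dimension. We avoid classification by deducing a codimension bound from a moment estimate for random systems of quadratic equations.

**Our Contributions.** First, we prove that (1.1) is exactly the range in which a generic smooth map sends smooth densities to bounded densities. In this range they are Hölder continuous. This also gives the exact range of dimensions in which nondegenerate smooth Gaussian fields have continuous local times. Second, we prove the same dichotomy for two-layer generators of finite width, and show that overparametrization does not remove the obstruction.

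**Related Work.** Arjovsky & Bottou (2017) observed that generated distributions are singular when $d<D$. Salmona et al. (2022) study how the Lipschitz constant of a generator limits its ability to fit multimodal data.

For random or parametrized maps, the standard tool is a second-moment estimate on the Fourier transform (Berman, 1969; Geman & Horowitz, 1980; Peres & Schlag, 2000). For nondegenerate smooth families it puts the density in the Sobolev space $H^s$ for $s<k/2$, which gives continuity when $d>2D$. This is the best general sufficient condition that we know of. Sharper results for Gaussian fields use local nondeterminism (Pitt, 1978), a roughness property that smooth fields lack.

For a single algebraic map, Aizenbud & Avni (2016) proved over $p$-adic fields that continuity of pushforward densities corresponds to flatness with rational singularities of the fibers. Reiser (2018) proved sufficiency over $\mathbb R$, and Glazer et al. (2022) treat $L^p$ integrability. Kazhdan & Ziegler (2020) obtain rational singularities for polynomial systems of sufficiently high rank. These results do not identify the dimensions in which a generic map meets the criterion. Our question is analogous to the one Mather (1971) answered for stability of smooth maps.

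Several ingredients are borrowed. The ideal formed by the equations and the square of the Jacobian ideal appears, for hypersurfaces, in Cluckers et al. (2022). Bounding thresholds by degeneration to monomials follows de Fernex et al. (2004). Successive Gaussian conditioning is the usual way to bound moments of local times. Lemma 5.1 is due to Tougeron (1972).

**Notation.** Throughout, $d\ge D\ge1$ and $k=d-D$. We write $|\cdot|$ for the Euclidean norm and $g_\#\rho$ for the image of $\rho(z)\,dz$ under $g$. The vector of $D\times D$ minors of the Jacobian $\nabla g$ is $\Delta_g$, and $J_g=|\Delta_g|$. Let $\mathcal P_L$ be the space of polynomial maps $\mathbb C^d\to\mathbb C^D$ of degree at most $L$ without constant term, and $\mathcal P_L^{\mathbb R}$ its real points. The jet $\operatorname{jet}^L_zg\in\mathcal P_L^{\mathbb R}$ is the Taylor polynomial of $x\mapsto g(z+x)-g(z)$. The ring of holomorphic germs at the origin is $\mathcal O$, with maximal ideal $\mathfrak m$. Constants $C$ may change from line to line.

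## 2 BACKGROUND

### 2.1 Genericity

The real points of a complex algebraic set of codimension $c$ form a finite union of manifolds of real codimension at least $c$. We use the following form of transversality.

**(T)** Let $\Psi(\theta,z)$ be smooth, with $z$ in a manifold of dimension at most $d$. Let $\mathcal B$ be a finite union of submanifolds of codimension greater than $d$. For almost every $\theta$, there is no $z$ at which $\Psi(\theta,z)\in\mathcal B$ and $\partial_\theta\Psi(\theta,z)$ is onto.

Indeed, such pairs $(\theta,z)$ form manifolds of dimension less than that of $\theta$.

### 2.2 Log Canonical Thresholds

For an ideal $\mathfrak a\subset\mathfrak m$ generated by a tuple $f$ of germs on $\mathbb C^n$, put

$$\operatorname{lct}(\mathfrak a)=\sup\{s\ge0:\ |f|^{-2s}\text{ is integrable near }0\in\mathbb C^n\}.$$

This number is independent of generators and coordinates and increases with $\mathfrak a$. Also $\operatorname{lct}(\mathfrak m^e)=n/e$. We need five known facts for tuples of polynomials.

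- **(F1)** Restriction to a linear subspace does not increase the threshold.
- **(F2)** For ideals in disjoint sets of variables, $\operatorname{lct}(\mathfrak a+\mathfrak b)=\operatorname{lct}(\mathfrak a)+\operatorname{lct}(\mathfrak b)$.
- **(F3)** If $f$ depends polynomially on a parameter, the parameters with threshold at most a given number form an algebraic set.
- **(F4)** If $s<\operatorname{lct}(f)$, there is a neighborhood $U$ of $0$ such that $\int_U|\tilde f|^{-2s}$ is uniformly bounded over tuples $\tilde f$ of bounded degree close to $f$.
- **(F5)** If $f$ is real and $s<\operatorname{lct}(f)$, then $|f|^{-s}$ is integrable near $0\in\mathbb R^n$.

Facts (F1), (F2) and (F4) follow from Propositions 2.2 and 2.7 and Main Theorem 0.2 of Demailly & Kollár (2001). For (F3), see Mustață (2002). Fact (F5) follows by computing both integrability exponents on one log resolution defined over $\mathbb R$ (Saito, 2007, Corollary 2; Glazer et al., 2022, Lemma 2.3).

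## 3 THE GENERATOR AND ITS JETS

### 3.1 The Two-layer Model

As in Anonymous (n.d.), let

$$g_\theta(z)=\frac1{\sqrt m}\sum_{i=1}^m\sigma(w_i^\top z)\,a_i,\qquad\theta=(w_1,\dots,w_m)\in\mathbb R^{md}.$$

The output weights $a_i$ are drawn independently and uniformly from $\{\pm1/\sqrt D\}^D$ and then fixed. The initialization $\theta_0$ has independent blocks $w_i\sim N(0,I_d/d)$. We take $Z$ uniform on the closed unit ball $\mathcal Z$.

**Assumption 3.1.** The activation $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial. Each of its derivatives has at most polynomial growth, and $\sigma'(0)\ne0$.

This covers tanh, sigmoid, softplus and GELU.

### 3.2 Moving the Jets with the Weights

Although the network has no biases, its weights move its jets freely away from the origin.

**Lemma 3.2.** Let $\phi$ be real analytic on $\mathbb R$ and not a polynomial, and let $z\ne0$. As $w$ ranges over $\mathbb R^d$, the degree-$L$ Taylor polynomials of $x\mapsto\phi(w^\top(z+x))$ span all polynomials of degree at most $L$.

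Put $\mu=\binom{d+L}{d}$. Let $\mathcal E_L$ be the event that the list $a_1,\dots,a_m$ contains $(d+1)\mu$ disjoint bases of $\mathbb R^D$.

**Lemma 3.3.** We have $\Pr(\mathcal E_L)\ge1-Ce^{-cm}$, where $C,c>0$ depend only on $d,D,L$. On $\mathcal E_L$, under Assumption 3.1, almost every $\theta$ has two properties. The matrix $\nabla g_\theta(0)$ has rank $D$, and $\partial_\theta\operatorname{jet}_z^Lg_\theta$ is onto for every $z\neq0$.

## 4 MAIN RESULTS

### 4.1 Generic Smooth Maps

**Theorem 4.1.** Let $\Omega\subset\mathbb R^d$ be open, and give $C^\infty(\Omega,\mathbb R^D)$ the Whitney topology.

1. If $d<2k^2$, there are $\beta=\beta(d,D)>0$ and an open dense set of maps $g$ such that $g_\#\rho$ has a $\beta$-Hölder density for every $\rho\in C_c^\infty(\Omega)$.
2. If $d\ge2k^2$, then for each closed ball $B\subset\Omega$ there is a nonempty open set of maps $g$ for which $g_\#1_B$ has no bounded density.

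When $g$ is a random field, these densities are its local times.

**Corollary 4.2.** Let $g:\Omega\to\mathbb R^D$ be a centered Gaussian field with smooth paths, such that every $\operatorname{jet}^L_zg$ has a nondegenerate law. If $d<2k^2$, then almost surely all $g_\#\rho$ with $\rho\in C_c^\infty(\Omega)$ have $\beta$-Hölder densities. Otherwise, for each closed ball $B\subset\Omega$, with positive probability $g_\#1_B$ has no bounded density.

### 4.2 Wide Generators

**Theorem 4.3 (Main Theorem).** Suppose that Assumption 3.1 holds.

1. Let $d<2k^2$. With probability at least $1-Ce^{-cm}$ over the output weights, $\mathbb P_\theta$ has a bounded continuous density on $\mathbb R^D$ for Lebesgue almost every $\theta$. Here $C,c>0$ depend only on $d,D$.
2. Let $d\ge2k^2$. There is $c=c(d,D,\sigma)>0$ such that, for all large $m$, the following holds with probability at least $c$: no $\mathbb P_\theta$ with $|\theta-\theta_0|\le c$ has a bounded density.

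Part 1 applies at initialization. It also applies to all iterates of stochastic gradient descent if the gradient noise has a conditional density, since each iterate then avoids any given null set. In part 2 the probability does not tend to one, because a wide generator is also a submersion on $\mathcal Z$ with probability bounded away from zero (Appendix B.3).

The theorem concerns the continuity and upper bound in Condition 4.4 of Anonymous (n.d.). That condition also asks for a positive lower bound on the support, which a compactly supported density continuous on all of $\mathbb R^D$ cannot have. We do not determine the best $\beta$ or the smallest sufficient width.

## 5 PROOF SKETCH

A heuristic explains the threshold. At a point where $\nabla g$ has rank $D-r$, removing the regular directions leaves $r$ equations in $k+r$ variables, all vanishing to second order. A ball of radius $\delta$ in these variables has volume about $\delta^{k+r}$, and its image has volume about $\delta^{2r}$. It therefore contributes about $\delta^{k-r}$ to the density. The sum over dyadic scales diverges when $r\ge k$, and points with $r=k$ have codimension $2k^2$. We must show that degenerate higher-order terms cannot cause divergence in smaller codimension.

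**Bad Jets Are Rare.** For a holomorphic germ $G:(\mathbb C^d,0)\to(\mathbb C^D,0)$, let $\tau(G)=\dim_{\mathbb C}\mathcal O/(G,\Delta_G)$.

**Lemma 5.1.** The condition $\tau(G)\le M$ depends only on the $(M+1)$-jet of $G$ and implies $\mathfrak m^M\subset(G,\Delta_G)$. The jets that fail it form an algebraic set whose codimension tends to infinity with $M$.

For $k\ge1$, fix $M\ge k^2+1$ so large that this codimension is at least $2k^2$ for both source dimensions $d$ and $d-1$. Set

$$L=2M,\qquad\kappa=\frac1{8kM},\qquad\beta=\frac\kappa2.$$

**Definition 5.2.** A germ $G$ is *mild* if $\tau(G)\le M$ and

$$\operatorname{lct}\big((G)+\mathfrak m^{2M}\big)>D+\kappa. \tag{5.1}$$

Mildness depends only on the $L$-jet. The next lemma is the core of the paper.

**Lemma 5.3.** The jets that are not mild form an algebraic set $\mathcal B\subset\mathcal P_L$ of codimension at least $2k^2$.

The idea is to rescale the reduced equations by a small complex number $t$. If the jet is drawn from a variety of codimension $c$, the part of the rescaled system of degree at most two has density $O(|t|^{-2c})$. A random quadratic system has a singular integral with a finite moment of order $N=2k+r$. By Hölder's inequality, restricting to the variety costs only $|t|^{-2c/N}$, while scaling gains $|t|^{2(k-r)}$. A variety of bad jets therefore needs $c\ge(k-r)N$. Adding the codimension of the rank condition gives, for every $r$,

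$$r(k+r)+(k-r)(2k+r)=2k^2. \tag{5.2}$$

**Mild Jets Give Continuous Densities.** In the next two lemmas, $g:\Omega\to\mathbb R^D$ is smooth and all its jets are mild.

**Lemma 5.4.** For each compact $K\subset\Omega$ there is $C$ such that, for all $y$ and $\epsilon>0$,

$$\operatorname{vol}\{z\in K:\ |g(z)-y|\le\epsilon,\ J_g(z)^2\le\epsilon\}\le C\epsilon^{D+\beta}.$$

**Lemma 5.5.** For $\rho\in C_c^\infty(\Omega)$, the measure $g_\#\rho$ has a $\beta$-Hölder density. If $A\subset\Omega$ is compact and every set $\partial A\cap g^{-1}(y)$ has zero $k$-dimensional Hausdorff measure, then $g_\#1_A$ has a bounded continuous density.

**A Stable Obstruction.** The converse makes the scaling heuristic exact when $r=k$.

**Lemma 5.6.** If $d\ge2k^2$, there is $G_*\in\mathcal P_2^{\mathbb R}$ with the following property. Let $g$ be smooth on a closed ball $B$ centered at $z_0$, with $\operatorname{jet}^2_{z_0}g=G_*$. For every smooth $\tilde g$ sufficiently close to $g$ in $C^2(B)$, the measure $\tilde g_\#1_B$ has no bounded density.

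## REFERENCES

A. Aizenbud and N. Avni. Representation growth and rational singularities of the moduli space of local systems. *Invent. Math.*, 204, 2016.

Anonymous. Provable convergence and global optimality of generative adversarial network. Manuscript under double-blind review, n.d.

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. In *ICLR*, 2017.

S. M. Berman. Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 137, 1969.

R. Cluckers, J. Kollár, and M. Mustață. The log canonical threshold and rational singularities. arXiv:2202.08425, 2022.

T. de Fernex, L. Ein, and M. Mustață. Multiplicities and log canonical threshold. *J. Algebraic Geom.*, 13, 2004.

J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.*, 34, 2001.

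D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.*, 8, 1980.

I. Glazer, Y. I. Hendel, and S. Sodin. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.

D. Kazhdan and T. Ziegler. Applications of algebraic combinatorics to algebraic geometry. arXiv:2005.12542, 2020.

J. N. Mather. Stability of $C^\infty$ mappings VI: The nice dimensions. In *Liverpool Singularities Symposium I*, 1971.

M. Mustață. Singularities of pairs via jet schemes. *J. Amer. Math. Soc.*, 15, 2002.

Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 102, 2000.

L. D. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 27, 1978.

A. Reiser. Pushforwards of measures on real varieties under maps with rational singularities. arXiv:1807.00079, 2018.

M. Saito. On real log canonical thresholds. arXiv:0707.2308, 2007.

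A. Salmona, V. de Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476, 2022.

J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.2

After a linear change of variables, $z=e_1$. Write $w=(t,w')$. A linear functional annihilating all the Taylor polynomials gives a finite relation

$$\sum_{i,\alpha}c_{i,\alpha}\,t^i(w')^\alpha\phi^{(i+|\alpha|)}(t)=0\qquad\text{for all }(t,w').$$

Fix $\alpha$ and expand $\phi^{(|\alpha|)}(t)=\sum_lb_lt^l$ near zero. The coefficient of $t^l(w')^\alpha$ in the relation is

$$b_l\sum_ic_{i,\alpha}\,l(l-1)\cdots(l-i+1).$$

Infinitely many $b_l$ are nonzero, so the sum vanishes as a polynomial in $l$. Hence all $c_{i,\alpha}$ vanish. ∎

### A.2 Proof of Lemma 3.3

Each consecutive group of $D$ output weights is a basis with a positive probability depending only on $D$. Hoeffding's inequality gives the bound on $\Pr(\mathcal E_L)$. On this event, $\nabla g_\theta(0)=\sigma'(0)m^{-1/2}\sum_ia_iw_i^\top$ is a surjective linear function of $\theta$, so it has rank $D$ almost everywhere.

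Let $\mathcal R$ be the ring of real polynomials truncated above degree $L$, which has dimension $\mu$. Let $v(w,z)\in\mathcal R$ be the Taylor polynomial of $\sigma'(w^\top(z+x))$. Form $d+1$ disjoint blocks of neurons, each consisting of $\mu$ bases. For block $b$, let $\Lambda_b(\theta,z)$ be the determinant of its $D\mu$ vectors $a_i\otimes v(w_i,z)\in\mathbb R^D\otimes\mathcal R$.

For fixed $z\ne0$, this analytic function of $\theta$ is not identically zero. Otherwise, by multilinearity and Lemma 3.2, the determinant would vanish with arbitrary elements of $\mathcal R$ in place of the $v(w_i,z)$. But it is nonzero if the neurons of the $l$th basis all receive the $l$th monomial.

Differentiating $g_\theta(z+x)$ with respect to $w_i$ in direction $z$ gives $m^{-1/2}a_i\otimes v(w_i,z)$ times $z^\top(z+x)$. The last factor is a unit of $\mathcal R$. Thus $\partial_\theta\operatorname{jet}^L_zg_\theta$ is onto whenever some $\Lambda_b\ne0$.

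On $\{z\ne0\}$, the zero set of $\Lambda_b$ is covered by the countably many hypersurfaces $\{\partial_\theta^\alpha\Lambda_b=0,\ \nabla_\theta\partial^\alpha_\theta\Lambda_b\ne0\}$. Hypersurfaces from different blocks meet transversally, because the blocks use disjoint weights. The common zero set therefore has codimension at least $d+1$, and its projection to $\theta$ is null. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

If $d<2k^2$, the real points of $\mathcal B$ form a closed set of codimension greater than $d$, by Lemma 5.3. By Thom's jet transversality theorem, the maps whose jets avoid it form an open dense set. Lemma 5.5 applies to these maps. Part 2 is Lemma 5.6 with $g(z)=G_*(z-z_0)$. ∎

### B.2 Proof of Corollary 4.2

The Cameron–Martin space $\mathcal H$ consists of smooth maps and lies in the support of the law of $g$. Nondegeneracy means that each jet map is onto when restricted to $\mathcal H$.

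Let $d<2k^2$. For a compact $K\subset\Omega$, choose orthonormal $h_1,\dots,h_l\in\mathcal H$ whose $L$-jets span at every point of $K$. Write $g=\sum_i\xi_ih_i+g'$, where $\xi$ is standard Gaussian and independent of $g'$. Conditionally on $g'$, (T) shows that almost surely all jets on $K$ are mild. Exhaust $\Omega$ by compact sets and apply Lemma 5.5.

If $d\ge2k^2$, some element of $\mathcal H$ has 2-jet $G_*$ at the center of $B$. Its neighborhood from Lemma 5.6 has positive probability. ∎

### B.3 Proof of Theorem 4.3

**Part 1.** Work on $\mathcal E_L$. By Lemmas 3.3 and 5.3 and (T), for almost every $\theta$ the jets of $g_\theta$ are mild at all $z\ne0$. The jet at zero has full rank, so it is mild too (Appendix C.2, Step 1).

It remains to check the boundary hypothesis in Lemma 5.5. Cover the sphere $\partial\mathcal Z$ by finitely many analytic charts. Restriction of jets to the sphere is a linear surjection. By (T) and the choice of $M$, for almost every $\theta$ the map $g_\theta|_{\partial\mathcal Z}$ has $\tau\le M$ at every point. Its critical points are then isolated within each level set. Each level set is therefore a $(k-1)$-manifold together with finitely many points. Lemma 5.5 now applies with $A=\mathcal Z$.

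**Part 2.** Fix an integer $s>d/2+2$, so that $H^s(\mathcal Z;\mathbb R^D)$ embeds in $C^2$. The summands $a_i\sigma(w_i^\top\cdot)$ are i.i.d., centered and square integrable in this Hilbert space. By the central limit theorem, $g_{\theta_0}$ converges in law to a Gaussian element. Its support is the closed linear span of the maps $a\,\sigma(w^\top\cdot)$.

By Lemma 3.2, some finite linear combination $g_*$ of these maps has 2-jet $G_*$ at an interior point $z_0\ne0$. By Lemma 5.6, there is $\epsilon>0$ such that no smooth map within $2\epsilon$ of $g_*$ in $C^2(\mathcal Z)$ produces a bounded density. The portmanteau theorem gives

$$\liminf_{m\to\infty}\Pr\big(\|g_{\theta_0}-g_*\|_{C^2}<\epsilon\big)>0.$$

For $|\theta-\theta_0|\le1$, the mean value theorem and Cauchy–Schwarz give

$$\|g_\theta-g_{\theta_0}\|_{C^2}\le|\theta-\theta_0|\Big(\frac1m\sum_ib(w_{0,i})^2\Big)^{1/2},$$

where $w_{0,i}$ are the initial weights and $b$ has polynomial growth. By the law of large numbers, the last factor is below a fixed constant with probability tending to one. This proves part 2.

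The support of the Gaussian limit also contains all linear maps, since $(\sigma(tw^\top z)-\sigma(0))/t\to\sigma'(0)w^\top z$. Taking $g_*$ to be a linear surjection proves the remark on submersions after the theorem. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.1

Let $I=(G,\Delta_G)$. If $\dim\mathcal O/(I+\mathfrak m^{M+1})\le M$, then $I+\mathfrak m^i=I+\mathfrak m^{i+1}$ for some $i\le M$, and Nakayama's lemma gives $\mathfrak m^M\subset I$. So $\tau(G)\le M$ is equivalent to this rank condition on the $(M+1)$-jet. Its failure set $T_M$ is algebraic.

The set $T_{M+1}$ lies in the preimage of $T_M$ under truncation, so the codimensions are nondecreasing. Suppose that they stabilize at a finite value. From then on, every component of $T_{M+1}$ of that codimension is the full preimage of such a component of $T_M$. There are finitely many components, so one persists forever. Hence some $G_0\in\mathcal P_{M+1}$ has $\tau=\infty$ for all its polynomial extensions.

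However, by Sard's theorem, for almost every $D\times d$ matrix $A$ the map $G_0(x)+A(x_1^{M+2},\dots,x_d^{M+2})^\top$ has zero as a regular value on $\mathbb C^d\setminus\{0\}$. It has finite $\tau$ by the Nullstellensatz, a contradiction. ∎

### C.2 Proof of Lemma 5.3

The set $\mathcal B$ is algebraic by Lemma 5.1 and (F3). By the choice of $M$, only the jets that fail (5.1) need to be considered.

**Step 1: Removing the regular directions.** The jets whose linear part has rank $D-r$ form a stratum of codimension $r(k+r)$. This is at least $2k^2$ if $r\ge k$. For $r<k$, put

$$n=k+r,\qquad j=k-r=n-2r,\qquad N=2k+r.$$

Linear changes of source and target preserve (5.1) and act transitively on linear parts of a given rank. We may therefore fix the linear part and write

$$G=(G',G''),\qquad G'(x,v)=v+O(2),\qquad G''(x,v)=O(2),$$

where $(x,v)\in\mathbb C^n\times\mathbb C^{D-r}$ and $O(2)$ denotes terms of degree at least two. The set $\{G'=0\}$ is a graph $v=\psi(x)$. Let $F$ be the $L$-jet of $G''(x,\psi(x))$. Using $(x,G')$ as coordinates, (F2) gives

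$$\operatorname{lct}\big((G)+\mathfrak m^{2M}\big)=D-r+\operatorname{lct}\big((F)+\mathfrak m_x^{2M}\big).$$

For $r=0$ this equals $D+k/(2M)$, and $\tau(G)=0$, so $G$ is mild.

Let $1\le r<k$. Let $\mathcal F$ be the space of polynomial maps $\mathbb C^n\to\mathbb C^r$ with terms of degrees $2,\dots,L$. For fixed $G'$, the map $G''\mapsto F\in\mathcal F$ is linear and onto. By (5.2), it suffices to show that the algebraic set

$$X=\{F\in\mathcal F:\operatorname{lct}((F)+\mathfrak m^{2M})\le r+\kappa\}$$

has codimension at least $jN$.

**Step 2: An integrability claim.** Suppose that a component $X_0$ of $X$ has codimension $c\le jN-1$. Since $N<3k$, we can fix $s\in(0,r)$ with $s+1/(2MN)>r+\kappa$. We will show that, for almost every $F\in X_0$,

$$|F(x)|^{-2s}|x|^{-2/N}\quad\text{is integrable near }0\in\mathbb C^n. \tag{C.1}$$

Here "almost every" refers to volume on the smooth part of $X_0$. The function in (C.1) dominates $(|F|+|x|^{2M})^{-2(s+1/(2MN))}$, so (C.1) contradicts $F\in X$.

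Let $\mathcal V$ be the space of polynomial maps $\mathbb C^{n-1}\to\mathbb C^r$ of degree at most two, and let $\mathbb D$ be the closed unit disc. The following two lemmas are proved in Appendix D.

**Lemma C.1.** For each bounded $K\subset\mathcal V$ there is $C$ such that, for every measurable $R:\mathbb D^{n-1}\to\mathbb C^r$,

$$\int_K\Big(\int_{\mathbb D^{n-1}}|q(u)+R(u)|^{-2s}\,du\Big)^Ndq\le C.$$

**Lemma C.2.** Let $S$ be an irreducible algebraic set of codimension at most $c\le L-2$ in the space $\mathcal V[t]_{\le L-2}$ of $\mathcal V$-valued polynomials $t\mapsto q_t$ of degree at most $L-2$. Almost every point of $S$ has a bounded neighborhood $U\subset S$ with the following property. For all small $t\ne0$, the image of the volume measure on $U$ under $q\mapsto q_t$ has density at most $C|t|^{-2c}$, with $C$ independent of $t$.

**Step 3: Proof of the claim.** It suffices to prove (C.1) on each of the $n$ cones where one coordinate has the largest modulus. On the first cone write $x=t(1,u)$ with $u\in\mathbb D^{n-1}$. The other cones are treated in the same way.

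Split $F=F'+F''\in\mathcal F'\oplus\mathcal F''$, where $F'$ collects the monomials of degree at most two in $(x_2,\dots,x_n)$. Then

$$F(t,tu)=t^2\big(q_t(u)+R_t(u)\big).$$

Here $R$ depends only on $F''$, and $F'\mapsto q$ is a linear isomorphism from $\mathcal F'$ onto $\mathcal V[t]_{\le L-2}$.

On a smooth open subset of $X_0$ of full measure, the projection $F\mapsto F''$ has constant rank. Its fibers there have dimension at least $\dim\mathcal F'-c$, and each is locally part of an irreducible algebraic set $S\subset\mathcal F'$. By Fubini's theorem, it suffices to fix $F''$ and prove the claim for almost every $q\in S$.

Since $c<2k^2\le L-2$, we may take $U$ as in Lemma C.2. Put

$$\mathcal I_t(q)=\int_{\mathbb D^{n-1}}|q_t(u)+R_t(u)|^{-2s}\,du.$$

Lemmas C.1 and C.2 give $\int_U\mathcal I_t^N\le C|t|^{-2c}$. By Hölder's inequality, $\int_U\mathcal I_t\le C|t|^{-2c/N}$.

The substitution $x=t(1,u)$ has real Jacobian $|t|^{2(n-1)}$, and $|x|\ge|t|$. The integral of the function in (C.1), over $q\in U$ and over the part of the cone with $|t|<\epsilon$, is therefore at most

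$$C\int_{t\in\mathbb C,\ |t|<\epsilon}|t|^{\,2(n-1)-4s-2(c+1)/N}\,d\!\operatorname{vol}(t).$$

This is finite because $n-2s>j\ge(c+1)/N$. The claim follows for almost every $q\in U$, and countably many such sets $U$ cover almost all of $S$. ∎

### C.3 Proof of Lemma 5.4

Choose $L'\ge L$ with $d/L'\le\kappa/2$, and let $e=\dim\mathcal P_{L'}$. For $P\in\mathcal P_{L'}$, let $H(P,x)$ be the tuple consisting of $P(x)$ and all products of two entries of $\Delta_P(x)$. We first show that for each real mild $P_0$ there are $C,\delta>0$ such that

$$V(P,\epsilon):=\operatorname{vol}\{x\in\mathbb R^d:|x|\le\delta,\ |H(P,x)|\le\epsilon\}\le C\epsilon^{D+\kappa} \tag{C.2}$$

for all real $P$ near $P_0$.

This is trivial if $\Delta_{P_0}(0)\ne0$. Otherwise, the ideal generated by $H(P_0,\cdot)$ contains $(P_0)+\mathfrak m^{2M}$ by Lemma 5.1, so its threshold $\lambda$ exceeds $D+\kappa$. Choose an integer $l$ with $s:=l(D+\kappa)+e<l\lambda$.

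By (F1) and (F2), the tuple $(H(P,x_1),\dots,H(P,x_l))$, as a function of all its variables, has threshold at least $l\lambda$ at $(P_0,0,\dots,0)$. By (F5) and Markov's inequality, the nearby real points at which all $|H(P,x_i)|\le2\epsilon$ have volume $O(\epsilon^s)$.

Since $H$ is locally Lipschitz in $P$, this set contains the product of a ball of radius $\epsilon/C$ around $P$ with $l$ copies of the set in (C.2). Hence $\epsilon^eV(P,\epsilon)^l\le C\epsilon^s$, which is (C.2).

By compactness, (C.2) holds with common $C,\delta$ for all $P=\operatorname{jet}_z^{L'}g$ with $z\in K$. For small $\epsilon$, cover the set in the lemma by $O(\epsilon^{-d/L'})$ balls of radius $\epsilon^{1/L'}$ centered at points of that set. Let $z$ be a center, $P$ its jet, and $z+x$ another point of the set in the same ball. Taylor's theorem gives $|P(x)|\le C\epsilon$ and $J_P(x)^2\le C\epsilon$. The total volume is thus $O(\epsilon^{D+\kappa-d/L'})=O(\epsilon^{D+\beta})$. For $\epsilon$ bounded away from zero the estimate is trivial. ∎

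### C.4 Proof of Lemma 5.5

Let $K=\operatorname{supp}\rho$. Covering $g(K)$ by $O(\epsilon^{-D})$ balls of radius $\epsilon$ and applying Lemma 5.4 shows that $K\cap\{J_g=0\}$ is null.

Take a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{\lambda\in2^{\mathbb Z}}\chi(t/\lambda)=1$ for $t>0$. Put $\rho_\lambda=\rho\,\chi(J_g/\lambda)$, which vanishes for large $\lambda$. The map $g$ is a submersion on the support of $\rho_\lambda$, so $g_\#\rho_\lambda$ has a smooth density $p_\lambda$.

For a set $I$ of $D$ source coordinates, let $\nabla_Ig$ be the corresponding square submatrix and $\iota_I:\mathbb R^I\to\mathbb R^d$ the inclusion. The vector fields

$$Y_i=\sum_I\frac{\det\nabla_Ig}{J_g^2}\,\iota_I\operatorname{adj}(\nabla_Ig)\,e_i$$

satisfy $\nabla g\,Y_i=e_i$. For smooth $\phi$ compactly supported in $\{J_g>0\}$, integration by parts gives $\partial_i(g_\#\phi)=g_\#\operatorname{div}(\phi Y_i)$.

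On the support of $\rho_\lambda$, the derivatives of order $a$ of $\rho_\lambda$ are $O(\lambda^{-a})$, and those of $Y_i$ are $O(\lambda^{-1-a})$. By induction, $\partial^\alpha p_\lambda$ is the pushforward of a function of size $O(\lambda^{-2|\alpha|})$ supported there. Lemma 5.4 yields

$$\int_{|y'-y|\le\lambda^2}|\partial^\alpha p_\lambda(y')|\,dy'\le C_\alpha\lambda^{2(D+\beta-|\alpha|)}.$$

The Sobolev embedding $W^{D+1,1}\subset L^\infty$, rescaled to balls of radius $\lambda^2$, now gives

$$\|p_\lambda\|_\infty\le C\lambda^{2\beta},\qquad\|\nabla p_\lambda\|_\infty\le C\lambda^{2\beta-2}.$$

So $p=\sum_\lambda p_\lambda$ converges uniformly, and

$$|p(y+h)-p(y)|\le C\sum_\lambda\min(\lambda^{2\beta},|h|\lambda^{2\beta-2})\le C|h|^\beta.$$

For the second assertion, take $\rho\ge0$ equal to one on $A$. The measure $g_\#(1_A\rho_\lambda)$ has a density bounded by $p_\lambda$. In local coordinates where $g$ is a projection, dominated convergence and the hypothesis on $\partial A$ show that this density is continuous. The sum over $\lambda$ again converges uniformly. ∎

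### C.5 Proof of Lemma 5.6

If $k=0$, take $G_*(x,u)=(x^2,u)$ with $x\in\mathbb R$. Then $\det\nabla\tilde g$ changes sign, so it vanishes at an interior point. The ball of radius $\delta$ about that point has an image of volume $o(\delta^d)$, which excludes a bounded density.

Let $k\ge1$, and use coordinates $(x,u)\in\mathbb R^{2k}\times\mathbb R^{d-2k}$. Put

$$Q(x)=(x_1x_2,\ x_3x_4,\ \dots,\ x_{2k-1}x_{2k}).$$

The linear map $x\mapsto\nabla Q(x)\in\mathbb R^{k\times2k}$ is injective. Since $d\ge2k^2$, there is a linear map $A$ such that $(x,u)\mapsto\nabla Q(x)+A(u)$ is onto. Define

$$G_*(x,u)=\big(u,\ Q(x)+A(u)x\big).$$

Split $g=(g',g'')$ accordingly. Near $z_0$ define

$$\Sigma_g=\partial_xg''-\partial_ug''(\partial_ug')^{-1}\partial_xg'.$$

This map vanishes at $z_0$, and its differential there is the surjection $\nabla Q(x)+A(u)$. The $C^1$-close map $\Sigma_{\tilde g}$ therefore has a zero $z_1$ near $z_0$.

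Translate so that $z_1=0$ and $\tilde g(z_1)=0$, and use $(x,v)$ with $v=\tilde g'$ as local coordinates. Let $F(x)$ be the restriction of $\tilde g''$ to $\{v=0\}$. Its derivative is $\Sigma_{\tilde g}$, so $F=\tilde Q+O(|x|^3)$ for a quadratic map $\tilde Q$. This map depends continuously on the 2-jet of $\tilde g$ at $z_1$, so it is close to $Q$. Since $Q$ has the regular zero $(1,0,1,0,\dots,1,0)$, the map $\tilde Q$ has a regular zero $x_*\neq0$.

Choose a bump function $0\le\phi\le1$ with $\phi(x_*)=1$. Make its support so small that $\tilde Q$ is a submersion on it and its dyadic dilates are disjoint. The maps $F_l(x)=4^lF(2^{-l}x)$ converge to $\tilde Q$ in $C^1$ on this support.

For large $l$, choose a cutoff $0\le\chi_l\le1$ with $\chi_l(0)=1$ such that $\tilde g$ is a submersion on the support of $\phi(2^lx)\chi_l(v)$. The image of $\phi(2^lx)\chi_l(v)\,dx\,dv$ has a continuous density. Its value at zero is

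$$2^{-2kl}\,4^{kl}\,\big((F_l)_\#\phi\big)(0)=\big((F_l)_\#\phi\big)(0)\longrightarrow(\tilde Q_\#\phi)(0)>0.$$

These weights have disjoint supports, and $dx\,dv$ is comparable to Lebesgue measure near $z_1$. Thus $\tilde g_\#1_B$ dominates a fixed multiple of every finite sum of these continuous densities. The sums are arbitrarily large at zero, so no bounded density exists. ∎

## D PROOFS FOR SUPPORTING LEMMAS

### D.1 Proof of Lemma C.1

Recall that $n=2r+j$, $k=r+j$ and $N=3r+2j$, with $r,j\ge1$.

**Step 1: Every space $W$ of quadratic forms on $\mathbb C^n$ of codimension less than $N$ has $\operatorname{lct}(W)\ge r$.**

Suppose that $\operatorname{lct}(W)=\lambda<r$. By (F3), the spaces of the same dimension with threshold at most $\lambda$ form a nonempty closed $GL_n$-invariant subvariety of the Grassmannian. By Borel's fixed point theorem, we may assume that $W$ is fixed by the triangular group. Then $W$ is spanned by monomials, and its monomials are closed under replacing a variable by one of smaller index.

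Suppose that $x_ax_{2r+1-a}\notin W$ for some $1\le a\le r$. Then $W$ omits all $x_bx_{b'}$ with $a\le b\le b'$ and $b'\ge2r+1-a$. Their number is

$$h(a)=\sum_{b'=2r+1-a}^n(b'-a+1)=\frac{(j+a)(4r+j+3-3a)}2.$$

This function is concave in $a$, and

$$h(1)-N=r(2j-1)+\frac{j(j-3)}2\ge0,\qquad h(r)-N=\frac{k(k-3)}2+j\ge0.$$

So $h(a)\ge N$, contrary to the codimension of $W$. Hence $W$ contains the $r$ monomials $x_ax_{2r+1-a}$. They involve disjoint variables and each has threshold one. By (F2), $\operatorname{lct}(W)\ge r$, a contradiction.

**Step 2: A uniform distance estimate.** Let $\varphi(x)$ be the vector of all quadratic monomials in $x\in\mathbb C^n$. We claim that

$$\sup_{\dim E<N}\ \int_{\mathbb D^{n-1}}\operatorname{dist}\big(\varphi(1,u),E\big)^{-2s}\,du<\infty, \tag{D.1}$$

where $E$ ranges over linear subspaces.

Taking inner products with an orthonormal basis of $E^\perp$ gives $\operatorname{dist}(\varphi(x),E)=|f(x)|$. Here the tuple $f$ spans a space of quadratic forms of codimension $\dim E$. By Step 1, (F4) and homogeneity, $\int_{\mathbb D^n}|f|^{-2s}$ is locally bounded as the orthonormal basis varies. Such bases form a compact set, so the bound is uniform. The substitution $x=t(1,u)$ gives (D.1).

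**Step 3: Moments.** On $K$, Lebesgue measure is bounded by a multiple of the standard complex Gaussian measure. We may therefore take $q(u)=\Xi\,\varphi(1,u)$, where $\Xi$ is a standard complex Gaussian matrix with $r$ rows.

Fix $u_1,\dots,u_N$. Let $\delta_i$ be the distance from $\varphi(1,u_i)$ to the span of the preceding vectors $\varphi(1,u_l)$. Given $q(u_1),\dots,q(u_{i-1})$, the vector $q(u_i)$ is a constant plus $\delta_i$ times a standard Gaussian vector $\xi\in\mathbb C^r$. Since $s<r$, we have $\sup_b\mathbb E|\xi+b|^{-2s}<\infty$. Successive conditioning gives

$$\mathbb E\prod_{i=1}^N|q(u_i)+R(u_i)|^{-2s}\le C\prod_{i=1}^N\delta_i^{-2s},$$

with $C$ independent of $R$. Integrate in the order $u_N,\dots,u_1$ and apply (D.1) each time. ∎

### D.2 Proof of Lemma C.2

Let $\nu=\dim\mathcal V$, and let $T$ be the tangent space of $S$ at a smooth point $q^0$. Let $E\subset\mathcal V[[t]]$ be the $\mathbb C[[t]]$-module generated by $T$.

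The module $E'=E+t^{L-1}\mathcal V[[t]]$ has codimension at most $c$, so it contains $t^c\mathcal V[[t]]$. Since $L-1>c$, it follows that $E'=E+tE'$. Nakayama's lemma gives $E=E'$. Thus $E$ is free of rank $\nu$, and a basis $v_1,\dots,v_\nu$ can be chosen from its generating set $T$. The order of $\det(v_1(t),\dots,v_\nu(t))$ at $t=0$ equals the codimension of $E$, so it is at most $c$.

Choose a linear map $\pi:\mathcal V[t]_{\le L-2}\to\mathbb C^{\dim S-\nu}$ whose restriction to $T$ is onto, with kernel spanned by $v_1,\dots,v_\nu$. In a connected holomorphic chart of $S$ at $q^0$, let $\delta(q,t)$ be the Jacobian determinant of

$$\Pi_t(q)=(q_t,\pi(q)).$$

It is a polynomial in $t$ with coefficients holomorphic in $q$. At $q^0$ it is a nonzero multiple of $\det(v_1(t),\dots,v_\nu(t))$. Its lowest coefficient that is not identically zero therefore has index at most $c$.

That coefficient vanishes only on a null set. Every other point of the chart has a bounded neighborhood $U$ on which $|\delta(q,t)|\ge|t|^c/C$ for all small $t$.

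For such $t\neq0$, the points of a fiber of $\Pi_t$ in $U$ are isolated points of the intersection of $S$ with an affine subspace. By Bézout's theorem, there are at most $\deg S$ of them. The change of variables formula shows that the image of volume on $U$ under $\Pi_t$ has density at most $C|t|^{-2c}$. Integrating out the bounded coordinate $\pi(q)$ completes the proof. ∎
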